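# On a rigidity theorem and a sharp error bound for higher-order derivatives of perturbation maps in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order adjacent derivative of the weak perturbation map is known to consist of weak minima of the derivative of the feasible map, but it may be empty. We determine what it costs to remove this defect by changing the derivative. We allow any monotone derivative that is consistent on homogeneous maps and nonempty on single-valued maps. The test problems are compact-valued, reduce to a point at the base parameter, satisfy a weighted Lipschitz condition, and have bounded trade-offs. For at least two objectives and a solid pointed ordering cone, a derivative that retains the inclusion must coincide, on single-valued maps, with the limit of the difference quotients along one fixed ultrafilter. It can therefore be neither scale invariant nor both local and measurable. For derivatives that are scale invariant, or local and measurable, and that obey a translation rule, we also find the least worst-case error in the inclusion. It equals the oscillation of the difference quotients of the feasible map, and the contingent-type derivative attains it.

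**MSC:** 90C31; 90C29; 49J53; 54D80

**Keywords:** higher-order adjacent derivative; perturbation map; weak perturbation map; proto-differentiability; impossibility theorem; ultrafilter

## 1 Introduction

A typical sensitivity result in vector optimization expresses a derivative of the efficient frontier through the minimal points of a derivative of the feasible map $F$. The first results used the contingent derivative [1–3]. Later ones used lower Studniarski derivatives [4], variational sets [5] and higher-order contingent-type derivatives [6]. Exact formulas usually require the difference quotients of $F$ to converge in some sense, such as proto-differentiability [7] or semi-differentiability. For recent results on these properties and their use, see [8–10].

Tung [11] proposed to avoid such assumptions by working with the $m$th-order adjacent derivative $D^{bm}$, and noted that the price is a possibly empty derivative. Under a Lipschitz-type hypothesis, Proposition 4.4 of [11] shows that the weak perturbation map $\mathcal W$ satisfies

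$$\mathcal D\mathcal W\subseteq \operatorname{WMin}_K\mathcal DF \tag{1}$$

with $\mathcal D=D^{bm}$. The opposite inclusion, also asserted in [11], fails because the left side can be empty (Example 2.1). This raises the question of whether some better derivative satisfies (1) and is nonempty.

We answer the question for all derivatives that are monotone, consistent on homogeneous maps, and nonempty on single-valued maps. We assume at least two objectives and a solid pointed cone, and we require (1) only for the *regular* problems of Definition 2.2.

- Inclusion (1) forces $\mathcal D$ to agree on single-valued maps with the limit of the difference quotients along one ultrafilter. Conversely, these limits satisfy (1) with equality (Theorem 4.1 and Proposition 4.1). Hence (1) fails for every such $\mathcal D$ that is scale invariant, or local and measurable (Corollary 4.1).
- If a derivative of either of the last two kinds obeys a translation rule, then on some regular problem its error in (1) is positive and at least the oscillation of the difference quotients. The error of the contingent-type derivative never exceeds this oscillation (Theorem 4.2 and Proposition 4.3).

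We know of no earlier result that restricts all derivatives through a formula for the frontier. The closest work in nonsmooth analysis is Ward's [12, 13] on incompatible properties of tangent cones, such as convexity and isotonicity. Convexity of derivatives is not assumed here. The form of Theorem 4.1 is that of Arrow's theorem for infinitely many voters [14, 15], with step sizes in the role of voters, but no independence axiom is assumed. Recovering a point evaluation from a condition on pairs of functions is in the spirit of [16]. None of these results is used in the proofs.

Section 2 introduces the problems and the derivatives. Section 3 proves two propositions on difference quotients. Section 4 applies them to perturbation maps and shows by examples that the assumptions of the rigidity theorem are needed.

## 2 Preliminaries

Let $m,p,q$ be positive integers. Let $K\subseteq\mathbb R^q$ be a pointed closed convex cone with nonempty interior, and $K^*$ its dual cone. We write $y\le y'$ for $y'-y\in K$. Fix $k\in\operatorname{int}K$ and use the standard scalarization [17]

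$$\tau(y):=\min\{r\in\mathbb R\mid y\le rk\},\qquad \|y\|:=\max\{\tau(y),\tau(-y)\}.$$

The function $\tau$ is sublinear and monotone, and $\tau(y+rk)=\tau(y)+r$. We have $\tau(y)\le0$ iff $y\in-K$, and $\tau(y)<0$ iff $y\in-\operatorname{int}K$. The unit ball and the Hausdorff distance of the norm $\|\cdot\|$ are denoted by $\mathbb B$ and $d_H$. The Euclidean norm of $\mathbb R^p$ is $|\cdot|$.

Fix also $\lambda\in\operatorname{int}K^*$ with $\lambda(k)=1$, so that $|\lambda(y)|\le\|y\|$. For $0<\delta<1$, put

$$\tau_\delta:=(1-\delta)\tau+\delta\lambda .$$

This function is sublinear and monotone, satisfies $\tau_\delta(y+rk)=\tau_\delta(y)+r$ and $\tau_\delta\le\|\cdot\|$, and is negative on $-K\setminus\{0\}$.

For $a\in S\subseteq\mathbb R^q$, we write

- (i) $a\in\operatorname{Min}_KS$ iff $(S-a)\cap(-K)=\{0\}$;
- (ii) $a\in\operatorname{WMin}_KS$ iff $(S-a)\cap(-\operatorname{int}K)=\emptyset$;
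- (iii) $a\in\operatorname{PrMin}_KS$ iff $(S-a)\cap(-K')=\{0\}$ for some convex cone $K'\ne\mathbb R^q$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$.

The problem of minimizing $f(x,u)\in\mathbb R^q$ over $x\in X(u)$, with parameter $u\in\mathbb R^p$, has the feasible map $F(u):=f(X(u),u)$. Every set-valued map arises in this way, with $X=F$ and $f(x,u)=x$. The perturbation map and its weak and proper versions are

$$\mathcal F(u):=\operatorname{Min}_KF(u),\qquad\mathcal W(u):=\operatorname{WMin}_KF(u),\qquad\mathcal P(u):=\operatorname{PrMin}_KF(u).$$

All derivatives are taken at $(u_0,y_0)=(0,0)$ in a fixed unit direction $\bar u$, and we omit these data from the notation. Thus $v\in D^{bm}F$ iff for every $t_n\downarrow0$ there are $(u_n,v_n)\to(\bar u,v)$ with $t_n^mv_n\in F(t_nu_n)$. Replacing "every" by "some" defines the contingent-type derivative $D^mF$.

**Definition 2.1** A map $F:\mathbb R^p\rightrightarrows\mathbb R^q$ with nonempty compact values is *admissible* iff $F(0)=\{0\}$ and, for some $M$,

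$$d_H(F(u),F(u'))\le M\max\{|u|,|u'|\}^{m-1}|u-u'|,\qquad\forall u,u'. \tag{2}$$

**Remark 2.1** Admissible maps satisfy $F(u)\subseteq M|u|^m\mathbb B$, so they have the directional compactness used in [11]. For $m=1$, (2) is the Lipschitz hypothesis of [11]. For $m\ge2$, that paper assumes $d_H(F(u),F(u'))\le M|u-u'|^m$. Dividing a segment into $n$ equal parts improves this bound by the factor $n^{1-m}$, so a compact-valued map satisfying it is locally constant. Condition (2) is a substitute that holds, for instance, for homogeneous polynomials of degree $m$.

Put $T:=\mathbb R^p\setminus\{0\}$ and $\hat F(u):=|u|^{-m}F(u)$ for $u\in T$. Let $\mathcal B$ be the class of bounded maps $\Phi:T\rightrightarrows\mathbb R^q$ with nonempty compact values such that, for some $M$,

$$d_H(\Phi(u),\Phi(u'))\le M\frac{|u-u'|}{\max\{|u|,|u'|\}},\qquad\forall u,u'\in T. \tag{3}$$

For $|u|\ge|u'|>0$, the numbers $d_H(F(u),F(u'))$ and $|u|^md_H(\hat F(u),\hat F(u'))$ differ by at most $m|u|^{m-1}|u-u'|\sup\|\hat F\|$. Hence $F\mapsto\hat F$ is a bijection from the admissible maps onto $\mathcal B$. By (2),

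$$D^{bm}F=\operatorname*{Liminf}_{t\downarrow0}\hat F(t\bar u),\qquad D^mF=\operatorname*{Limsup}_{t\downarrow0}\hat F(t\bar u).$$

Let $\mathcal B_n$ be the class of bounded single-valued maps $T\to\mathbb R^n$ satisfying (3). These classes contain the constants, $u/|u|$, and all bounded Lipschitz functions of $\ln|u|$. They are stable under forming tuples and composing with Lipschitz maps. For $\phi\in\mathcal B_n$, we write $R(\phi)$ for the compact set $\operatorname{cl}\phi(T)$.

**Definition 2.2**

- (i) A set $S$ has *bounded trade-offs* with constant $\kappa>0$ iff $\tau(a-a')\ge\kappa\|a-a'\|$ for all $a,a'\in S$. A map $A\in\mathcal B$ is a *front* iff its values have this property with a common constant.
- (ii) An admissible map $F$, and likewise $\hat F$, is *regular with front $A$* iff there is a closed convex cone $\tilde K\subseteq\operatorname{int}K\cup\{0\}$ such that $A(u)\subseteq\hat F(u)\subseteq A(u)+\tilde K$ for all $u\in T$.

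Every $\phi\in\mathcal B_q$ is a front. Distinct points of a set with bounded trade-offs are incomparable.

**Proposition 2.1** *Let $S_0$ have bounded trade-offs. Then $S_0\subseteq\operatorname{PrMin}_K(S_0+K)$. If $S_0\subseteq S\subseteq S_0+(\operatorname{int}K\cup\{0\})$, then*

$$S_0=\operatorname{PrMin}_KS=\operatorname{Min}_KS=\operatorname{WMin}_KS.$$

*Proof* For small $\delta$, $\tau_\delta$ is nonnegative on $S_0-S_0$, and hence on $S_0+K-S_0$. The cone $K':=\{y\mid\tau_\delta(-y)<0\}\cup\{0\}$ therefore proves the first assertion. The second follows because no point of $S\setminus S_0$ is weakly minimal. □

In particular, for a regular map with front $A$, the three maps $\mathcal P,\mathcal F,\mathcal W$ coincide and are admissible, and $\hat{\mathcal W}=A$.

**Example 2.1** Let $m=p=q=1$, $K=\mathbb R_+$, $F(0)=\{0\}$, and

$$F(u)=\big[\,|u|\sin\ln|u|,\ 2|u|\,\big],\qquad u\ne0.$$

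This map is regular. With $X=F$ and $f(x,u)=x$, it satisfies the hypotheses of Proposition 4.1 and Theorems 4.1–4.3 of [11]. However, $D^{b1}F=[1,2]$, while

$$D^{b1}\mathcal F=D^{b1}\mathcal P=D^{b1}\mathcal W=\emptyset .$$

Those statements therefore fail as written. The gap is in the proof of Proposition 3.2 of [11], where a limit is taken along a subsequence and may depend on $(t_n)$. Proposition 4.4 of [11] is not affected.

**Definition 2.3** A *derivative* is any rule $\mathcal D$ that assigns a closed set $\mathcal DF\subseteq\mathbb R^q$ to each admissible $F$ and satisfies the following conditions:

- (D1) if $F(u)\subseteq G(u)$ for all $u$, then $\mathcal DF\subseteq\mathcal DG$;
- (D2) if $F$ is single-valued and positively homogeneous of degree $m$, then $F(\bar u)\in\mathcal DF$.

It is *total* iff $\mathcal DF\ne\emptyset$ for every single-valued admissible $F$. We write $\mathcal D[\hat F]:=\mathcal DF$.

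Let $\Omega:=\{0,1,2,3\}^{\{0,1,2,\dots\}}$ carry the completed uniform product measure.

**Definition 2.4** A derivative $\mathcal D$

- (i) is *scale invariant* iff $\mathcal D[\Phi(r\,\cdot)]=\mathcal D[\Phi]$ for all $\Phi\in\mathcal B$ and $r>0$;
- (ii) is *local* iff $\mathcal DF=\mathcal DG$ whenever $F=G$ near $0$;
- (iii) is *measurable* iff $\{\xi\in\Omega\mid\mathcal D[\phi_\xi]\cap O\ne\emptyset\}$ is measurable whenever $O$ is open, $\phi_\xi\in\mathcal B_q$, and $\xi\mapsto\phi_\xi(u)$ is continuous for each $u$;
- (iv) obeys the *translation rule* iff $\mathcal D[\Phi+c]=\mathcal D[\Phi]+c$ for all $\Phi\in\mathcal B$ and $c\in\mathbb R^q$.

Property (i) says that $F$ and $r^{-m}F(r\,\cdot)$ have the same derivative. Property (iv) is the sum rule for the term $|u|^mc$. The derivative $D^m$ is total and has all four properties. For (iii), note that $D^m[\phi_\xi]$ meets a closed ball iff the lower limit, along rational $t\downarrow0$, of the distance from $\phi_\xi(t\bar u)$ to that ball is zero.

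Finally, let $\omega$ be an ultrafilter on $(0,\infty)$. The nonempty compact subsets of a closed ball form a compact metric space, so we may define

$$D^m_\omega F:=\lim_{t\to\omega}t^{-m}F(t\bar u)$$

in the Hausdorff distance. If $\omega$ converges to $0$, then $D^{bm}F\subseteq D^m_\omega F\subseteq D^mF$. If $\omega$ is principal, then $D^m_\omega F$ is a difference quotient with a fixed step.

## 3 Higher-order difference quotients of set-valued maps

We first embed two given maps in one regular problem. The construction is a variant of McShane's extension formula [18].

**Proposition 3.1** *Let $A$ be a front and $B\in\mathcal B$. Suppose that, for some $\epsilon>0$,*

$$\tau(b-a)\ge\epsilon,\qquad\forall u\in T,\ a\in A(u),\ b\in B(u). \tag{4}$$

*Then there is a regular $G\in\mathcal B$ with front $E$ such that $A\subseteq E$ and $B\subseteq G$. If $A$ and $B$ are constant, so are $G$ and $E$. If $A$ and $B$ are single-valued, then $G(u)$ has at most three points and $E(u)$ at most two.*

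*Proof* By (4), boundedness and the trade-off bound, we can choose $\delta$ so small that $\tau_\delta(y-a)\ge0$ for all $u$, all $a\in A(u)$ and all $y\in A(u)\cup B(u)$. Put

$$\rho_u(y):=\min_{a\in A(u)}\tau_\delta(y-a).$$

Then $\rho_u=0$ on $A(u)$ and $\rho_u\ge0$ on $B(u)$. Moreover, $\rho_u(y+rk)=\rho_u(y)+r$, and

$$\rho_u(y)-\rho_u(y')\le\tau_\delta(y-y'),\qquad|\rho_u(y)-\rho_{u'}(y)|\le d_H(A(u),A(u')). \tag{5}$$

Define

$$E(u):=A(u)\cup\{b-\rho_u(b)k\mid b\in B(u)\},\qquad G(u):=E(u)\cup B(u).$$

By (5), both maps belong to $\mathcal B$. Also $E\subseteq G\subseteq E+\mathbb R_+k$.

Since $\rho_u$ vanishes on $E(u)$, (5) shows that $E(u)-E(u)$ lies in the closed cone $\{\tau_\delta\ge0\}$. This cone meets $-K$ only at $0$. By compactness of its unit sphere, $\tau\ge\kappa\|\cdot\|$ on it for some $\kappa>0$. Hence $E$ is a front. The last two assertions follow from the construction. □

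When $q\ge2$, we fix a plane containing $k$. It meets $K$ in a sector, so we can write $k=e_1+e_2$ with $e_1,e_2$ on the two boundary rays of the sector. Then $r_1e_1+r_2e_2$ lies in $K$ iff $r_1,r_2\ge0$, and in $\operatorname{int}K$ iff $r_1,r_2>0$. With $e:=e_1-e_2$,

$$se+rk\in K\iff r\ge|s|. \tag{6}$$

In particular, $\pm e\notin K$.

The next proposition is the main step. It assumes no continuity, linearity or monotonicity of $L$.

**Proposition 3.2** *Let $q\ge2$. Suppose that $L:\mathcal B_q\to\mathbb R^q$ satisfies $Lc=c$ for all constants $c$, and*

$$L\phi-L\psi\in\operatorname{int}K\quad\Longrightarrow\quad R(\phi-\psi)\cap K\ne\emptyset. \tag{7}$$

*Then there is an ultrafilter $\mathcal V$ on $T$ such that $L\phi=\lim_{\mathcal V}\phi$ for all $\phi\in\mathcal B_q$.*

*Proof* *Step 1: maps with values in a curve.* Apply (7) to $\phi$ and the constants $L\phi\pm\epsilon k$, and let $\epsilon\downarrow0$. We obtain $y,y'\in R(\phi)$ with $y\le L\phi\le y'$. Thus $L\phi\in R(\phi)$ whenever distinct points of $R(\phi)$ are incomparable.

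Fix $z\in\mathbb R^q$. By a *curve* $\gamma=(\alpha,\beta)$ we mean a map

$$\gamma(s)=z+\alpha(s)e_1-\beta(s)e_2,$$

where $\alpha,\beta$ are increasing bi-Lipschitz bijections of $\mathbb R$. Distinct points of a curve are incomparable. So for each $g\in\mathcal B_1$ there is a unique number $\ell_\gamma g\in R(g)$ with

$$L(\gamma\circ g)=\gamma(\ell_\gamma g).$$

*Step 2: comparison of distant curves.* Let $\gamma=(\alpha,\beta)$ and $\gamma'=(\alpha',\beta')$ satisfy $\max\alpha<\min\alpha'$ and $\max\beta<\min\beta'$ on $R(g)$. We claim that $\ell_\gamma g\le\ell_{\gamma'}g$.

For small $\epsilon>0$, put $\gamma'':=(\alpha'-\epsilon,\beta+\epsilon)$. Write $s,s',s''$ for $\ell_\gamma g,\ell_{\gamma'}g,\ell_{\gamma''}g$. The $e_1$-coordinate of $\gamma''\circ g-\gamma'\circ g$ is identically $-\epsilon$. By (7), $\gamma''(s'')-\gamma'(s')\notin\operatorname{int}K$. The $e_2$-coordinate of this vector is positive, so

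$$\alpha'(s'')-\epsilon\le\alpha'(s').$$

Likewise, the $e_2$-coordinate of $\gamma''\circ g-\gamma\circ g$ is identically $-\epsilon$, while the $e_1$-coordinate of $\gamma''(s'')-\gamma(s)$ is positive. Hence

$$\beta(s)\le\beta(s'')+\epsilon.$$

Since $\alpha'$ and $\beta$ are bi-Lipschitz, $s\le s'+C\epsilon$ with $C$ independent of $\epsilon$. This proves the claim.

Put $\ell^-g:=\inf_\gamma\ell_\gamma g$ and $\ell^+g:=\sup_\gamma\ell_\gamma g$. The translate $\gamma\pm ne$ is the curve $(\alpha\pm n,\beta\pm n)$. Comparing it with an arbitrary fixed curve gives, for every $\gamma$,

$$\ell_{\gamma\pm ne}\,g\to\ell^\pm g\qquad(n\to\infty). \tag{8}$$

*Step 3: the choice of curve does not matter.* Fix one of the two signs. Let $g,h\in\mathcal B_1$, $a:=\ell^\pm g$ and $b:=\ell^\pm h$. For $\epsilon>0$, consider the curves

$$\gamma(s):=z+(s-a)e+\big(\epsilon-\tfrac12|s-a|\big)k,\qquad\gamma'(s):=z+(s-b)e+\tfrac12|s-b|k.$$

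By (8),

$$L\big((\gamma\pm ne)\circ g\big)-L\big((\gamma'\pm ne)\circ h\big)\to\gamma(a)-\gamma'(b)=\epsilon k.$$

Applying (7) for large $n$, we find $(s,s')\in R(g,h)$ with $\gamma(s)-\gamma'(s')\in K$. By (6), $|s-a|+|s'-b|\le2\epsilon$. As $\epsilon$ is arbitrary, $(a,b)\in R(g,h)$.

Taking $h=\chi\circ g$, where $\chi:\mathbb R\to\mathbb R$ is Lipschitz, yields

$$\ell^\pm(\chi\circ g)=\chi(\ell^\pm g). \tag{9}$$

In particular,

$$\ell^+g=-\ell^+(-g)\le-\ell^-(-g)=\ell^-g.$$

Thus all $\ell_\gamma$ equal one functional $\ell^z$, and it satisfies (9).

*Step 4: the choice of $z$ does not matter.* Replacing $z$ by $z+rk$ does not change the family of curves. To compare $\ell^z$ with $\ell^{z'}$, we may therefore assume that $z-z'\in\operatorname{int}K$. Suppose that $a:=\ell^zg$ differs from $a':=\ell^{z'}g$. By (9),

$$L(z+n|g-a|e)=z,\qquad L(z'-n|g-a'|e)=z'.$$

Then (7) gives $z-z'+r_ne\in K$ with $r_n\ge n|a-a'|$. Dividing by $r_n$ and letting $n\to\infty$, we get $e\in K$, a contradiction. We write $\ell$ for the common functional.

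*Step 5: general maps.* We show that

$$\nu(L\phi)=\ell(\nu\circ\phi),\qquad\forall\nu\in K^*,\ \phi\in\mathcal B_q. \tag{10}$$

Put $g:=\nu\circ\phi$ and $b:=\ell g$. Choose $d\in\{e,-e\}$ with $\nu(d)\ge0$. By (9) and Step 4, $L(c\pm n|g-b|d)=c$ for every $c\in\mathbb R^q$ and every $n$.

Suppose that $b<\nu(L\phi)$. Choose $c\in L\phi-\operatorname{int}K$ with $\nu(c)>b$. By (7), there are $y_n\in R(\phi)$ such that

$$y_n-c-r_nd\in K,\qquad r_n:=n|\nu(y_n)-b|.$$

Applying $\nu$ gives $\nu(y_n)\ge\nu(c)>b$, so $r_n\to\infty$. Division by $r_n$ gives $-d\in K$, which is false.

If $b>\nu(L\phi)$, choose $c\in L\phi+\operatorname{int}K$ with $\nu(c)<b$. Now (7) gives $c-r_nd-y_n\in K$, with $y_n\in R(\phi)$ and $r_n$ defined as before. Hence $\nu(y_n)\le\nu(c)<b$, and again $-d\in K$. This proves (10).

*Step 6: the ultrafilter.* Since $K$ is pointed, $K^*$ spans the dual space. As $q\ge2$, it contains linearly independent elements $\nu_1,\nu_2$. Any $g,h\in\mathcal B_1$ can be written as $g=\nu_1\circ\phi$ and $h=\nu_2\circ\phi$ with $\phi\in\mathcal B_q$. Applying (10) to $\nu_1$, $\nu_2$ and $\nu_1+\nu_2$ gives $\ell(g+h)=\ell g+\ell h$.

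For $g_1,\dots,g_N\in\mathcal B_1$, the function $h:=\sum_i|g_i-\ell g_i|$ therefore satisfies $\ell h=0$, by (9). Since $\ell h\in R(h)$, we have $\inf h=0$. So the sets

$$\{u\in T\mid|g(u)-\ell g|<\epsilon\},\qquad g\in\mathcal B_1,\ \epsilon>0,$$

have the finite intersection property. Any ultrafilter $\mathcal V$ containing them satisfies $\ell g=\lim_{\mathcal V}g$ for all $g$. The conclusion follows from (10). □

## 4 Higher-order derivatives of perturbation maps

### 4.1 Derivatives for which the inclusion holds

**Proposition 4.1** *For every ultrafilter $\omega$ on $(0,\infty)$, $D^m_\omega$ is a total derivative. For every regular $F$,*

$$D^m_\omega\mathcal W=\operatorname{PrMin}_KD^m_\omega F=\operatorname{Min}_KD^m_\omega F=\operatorname{WMin}_KD^m_\omega F.$$

*Proof* The first assertion follows from the definition. The trade-off bound and the inclusions $A\subseteq\hat F\subseteq A+\tilde K$ pass to Hausdorff limits, so Proposition 2.1 gives the second. □

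The following theorem is a converse.

**Theorem 4.1** *Let $q\ge2$, and let $\mathcal D$ be a total derivative that satisfies (1) for every regular $F$. Then there is an ultrafilter $\omega$ on $(0,\infty)$ such that:*

- (i) *$\mathcal DF=D^m_\omega F$ for every single-valued admissible $F$;*
- (ii) *$\mathcal DF\subseteq D^m_\omega F+K$ for every admissible $F$, and $\mathcal D\mathcal W\subseteq D^m_\omega\mathcal W$ for every regular $F$;*
- (iii) *if also $\operatorname{PrMin}_K\mathcal DF\subseteq\mathcal D\mathcal P$ for every regular $F$, then $\mathcal D\mathcal W=D^m_\omega\mathcal W$ for every regular $F$.*

*Proof* Let $A$ be a front and let $B\in\mathcal B$ satisfy (4). Take $G,E$ from Proposition 3.1. By (D1) and (1), $\mathcal D[A]\subseteq\mathcal D[E]\subseteq\operatorname{WMin}_K\mathcal D[G]$ and $\mathcal D[B]\subseteq\mathcal D[G]$. Hence

$$v-w\notin\operatorname{int}K,\qquad\forall v\in\mathcal D[A],\ w\in\mathcal D[B]. \tag{11}$$

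Choose $L\phi\in\mathcal D[\phi]$ for each $\phi\in\mathcal B_q$. By (D2), we may take $L\phi=\phi(\bar u)$ when $\phi$ is constant on rays. If $R(\phi-\psi)\cap K=\emptyset$, compactness shows that $A=\phi$ and $B=\psi$ satisfy (4). Thus (11) implies (7), and Proposition 3.2 provides an ultrafilter $\mathcal V$ with $L=\lim_{\mathcal V}$.

The choice $\phi(u)=\big|u/|u|-\bar u\big|\,k$ shows that $u/|u|\to\bar u$ along $\mathcal V$. Let $\omega$ be the image of $\mathcal V$ under $u\mapsto|u|$. By (3), for every $\Phi\in\mathcal B$,

$$\lim\nolimits_{\mathcal V}\Phi=\lim_{t\to\omega}\Phi(t\bar u)=:\Phi_\omega .$$

We have proved that

$$\phi_\omega\in\mathcal D[\phi],\qquad\forall\phi\in\mathcal B_q. \tag{12}$$

Let $B\in\mathcal B$ and $w\in\mathcal D[B]$. The function $g(u):=\min_{b\in B(u)}\tau(b-w)$ belongs to $\mathcal B_1$, and its limit is $g_\omega=\min_{b\in B_\omega}\tau(b-w)$. Suppose that $g_\omega=2\epsilon>0$. Then $\phi:=w+(g-\epsilon)k$ and $B$ satisfy (4), while $w+\epsilon k\in\mathcal D[\phi]$ by (12). This contradicts (11). Hence $g_\omega\le0$, that is, $w\in B_\omega+K$.

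Next, let $A$ be a front and $w\in\mathcal D[A]$. Put $g(u):=\min_{a\in A(u)}\tau(w-a)$. If $g_\omega=2\epsilon>0$, then $A$ and $\psi:=w+(\epsilon-g)k$ satisfy (4), while $w-\epsilon k\in\mathcal D[\psi]$. This again contradicts (11). Together with the preceding paragraph, we obtain $a\le w\le a'$ for some $a,a'\in A_\omega$. Since $A_\omega$ has bounded trade-offs, $a=w=a'$. Thus $\mathcal D[A]\subseteq A_\omega$. This proves (ii) and, with (12), also (i).

For (iii), let $A$ be a front and $v\in A_\omega$. Put

$$\phi(u):=v+2\operatorname{dist}(v,A(u))\,k,\qquad G(u):=A(u)\cup\{\phi(u)\}.$$

Then $G$ is regular with front $A$, for the cone $\tilde K=\mathbb R_+(2k+\mathbb B)$. Since $\phi_\omega=v$, (12), (D1) and (ii) give

$$v\in\mathcal D[G]\subseteq G_\omega+K=A_\omega+K.$$

By Proposition 2.1, $v\in\operatorname{PrMin}_K\mathcal D[G]$. The assumption of (iii) now gives $v\in\mathcal D[A]$. □

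**Remark 4.1** The proof of (i) uses (11) only for single-valued $A$ and $B$. So (i) requires (1) only for problems with at most three feasible values, at most two of them efficient. In this case one may also replace $G(u)$ and $E(u)$ in Proposition 3.1 by their convex hulls, which preserves regularity. Hence it is equally enough to require (1) for regular problems with an objective linear in $x$ on a fixed triangle.

The next proposition shows that the usual derivatives cannot detect the phase of an oscillation. We use the zero–one law: a measurable subset of $\Omega$ that is invariant under changes of finitely many coordinates has measure $0$ or $1$ [19, Chapter 21].

**Proposition 4.2** *Let $\mathcal D$ be a derivative that is scale invariant, or local and measurable. One can assign a set $Z(\gamma)$ to each Lipschitz map $\gamma:[-1,1]\to\mathbb R^q$ with the following property. For any two such maps $\gamma,\gamma'$, there are $c_0,c_1,c_2\in\mathcal B_1$ with $c_0^2+c_1^2=1$ and $c_2=-c_0$ such that*

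$$\mathcal D[\gamma\circ c_j]=Z(\gamma),\qquad\mathcal D[\gamma'\circ c_j]=Z(\gamma'),\qquad j=0,1,2.$$

*Proof* In the scale invariant case, take $c_j(u):=\cos(j\pi/2-\ln|u|)$. Then $c_j(u)=c_0(\exp(-j\pi/2)\,u)$, so $Z(\gamma):=\mathcal D[\gamma\circ c_0]$ has the required property.

In the other case, associate with $\xi\in\Omega$ a continuous function $\theta_\xi:\mathbb R\to\mathbb R$ as follows. It equals $\xi_0\pi/2$ on $(-\infty,0]$. On each interval $[n,n+1]$, $n\ge0$, it is affine with slope $\frac\pi2\big((\xi_{n+1}-\xi_n)\bmod4\big)$. Thus $\theta_\xi(n)\equiv\xi_n\pi/2\pmod{2\pi}$. Put $c^\xi(u):=\cos\theta_\xi(-\ln|u|)$, so that $c^\xi\in\mathcal B_1$.

For fixed $u$, the value $c^\xi(u)$ depends on finitely many coordinates of $\xi$. Changing finitely many coordinates leaves $c^\xi$ unchanged near $0$. By measurability, locality and the zero–one law, the event that $\mathcal D[\gamma\circ c^\xi]$ meets a given open set has measure $0$ or $1$. A closed set is determined by which members of a countable base it meets. Hence $\mathcal D[\gamma\circ c^\xi]$ equals a fixed set $Z(\gamma)$ for almost every $\xi$.

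Let $\xi+j$ be obtained by adding $j$ modulo $4$ to every coordinate. This operation preserves the measure, and $\theta_{\xi+j}\equiv\theta_\xi+j\pi/2\pmod{2\pi}$. So for almost every $\xi$, the functions $c_j:=c^{\xi+j}$ have the required properties. □

**Corollary 4.1** *Let $q\ge2$. Every total derivative that is scale invariant, or local and measurable, violates (1) for some regular $F$.*

*Proof* Otherwise, apply Proposition 4.2 to $\gamma(s)=\gamma'(s)=sk$. By Theorem 4.1(i), the functions $c_0,c_1,c_2$ have a common limit $c$ along $\omega$. Then $c=-c$ and $2c^2=1$, which is impossible. □

The following examples show that none of the assumptions can be dropped. All the rules in them are scale invariant.

**Example 4.1** The derivative $D^{bm}$ is not total, and it satisfies (1) for regular $F$. Indeed, if $\omega$ converges to $0$, then $D^{bm}\mathcal W\subseteq D^m_\omega\mathcal W=\operatorname{WMin}_KD^m_\omega F$, and $D^{bm}\mathcal W\subseteq D^{bm}F\subseteq D^m_\omega F$. The rule $\mathcal DF=\{0\}$ satisfies every assumption except (D2), and it also satisfies (1).

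**Example 4.2** The rule $\mathcal DF:=\operatorname{cl}\operatorname{Min}_KD^mF$, modeled on the generalized epiderivative of [20], is total and satisfies (D2). For regular $F$, we have $D^m\mathcal W\subseteq D^mF\subseteq D^m\mathcal W+K$, so $\mathcal D\mathcal W=\mathcal DF$. No two points of this set differ by an element of $\operatorname{int}K$. Hence (1) holds with equality, and (D1) cannot be omitted.

**Example 4.3** Let $\mathcal DF$ be the closure of the set of all points that minimize $\lambda$ on $D^m[\phi]$ for some selection $\phi\in\mathcal B_q$ of $\hat F$. This is a total derivative. Suppose that $F$ is regular with a single-valued front $\phi_0$. Every selection satisfies $\phi\ge\phi_0$. Therefore

$$\lambda(w)\ge\liminf_{t\downarrow0}\lambda(\phi_0(t\bar u)),\qquad\forall w\in\mathcal DF,$$

with equality for $w\in\mathcal D\mathcal W$. So (1) holds for such $F$. When $q=1$, this covers every regular map. Thus two objectives are necessary in Corollary 4.1, and the number of efficient points in Remark 4.1 cannot be reduced to one.

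### 4.2 The least error in the inclusion

For a regular $F$ and a derivative $\mathcal D$, define

$$\operatorname{err}_{\mathcal D}(F):=\sup\big(\{0\}\cup\{r>0\mid w+rk\le v\text{ for some }v\in\mathcal D\mathcal W,\ w\in\mathcal DF\}\big),$$

$$\operatorname{osc}(F):=\limsup_{t,t'\downarrow0}d_H\big(\hat F(t\bar u),\hat F(t'\bar u)\big).$$

The error vanishes iff (1) holds for $F$. The oscillation vanishes iff $D^{bm}F=D^mF$, so it measures the failure of proto-differentiability in the direction $\bar u$.

**Proposition 4.3** *For every regular $F$, $\operatorname{err}_{D^m}(F)\le\operatorname{osc}(F)$.*

*Proof* Let $w+rk\le v$. Suppose that $v=\lim v_n$ and $w=\lim w'_n$, where $v_n\in\hat{\mathcal W}(t_n\bar u)$, $w'_n\in\hat F(t'_n\bar u)$ and $t_n,t'_n\downarrow0$. Choose $w_n\in\hat F(t_n\bar u)$ with $\|w_n-w'_n\|\le\operatorname{osc}(F)+o(1)$. Since $v_n$ is weakly minimal,

$$0\le\tau(w_n-v_n)\le\tau(w-v)+\operatorname{osc}(F)+o(1)\le-r+\operatorname{osc}(F)+o(1).$$

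Hence $r\le\operatorname{osc}(F)$. □

**Theorem 4.2** *Let $q\ge2$. Let $\mathcal D$ be a total derivative that obeys the translation rule and is scale invariant, or local and measurable. Then there is a regular $F$ such that*

$$\operatorname{err}_{\mathcal D}(F)>0\qquad\text{and}\qquad\operatorname{err}_{\mathcal D}(F)\ge\operatorname{osc}(F).$$

*Consequently, the least constant $C$ for which some derivative of this class satisfies $\operatorname{err}_{\mathcal D}\le C\operatorname{osc}$ on all regular maps is $C=1$, and $D^m$ attains it.*

*Proof* If $\hat F$ is constant, then $\operatorname{osc}(F)=0$. We may therefore assume that (1) holds for all regular $F$ with constant $\hat F$. By Proposition 3.1, (11) then holds for all constant pairs $A,B$ that satisfy (4).

*Step 1: constant fronts.* We claim that $\mathcal D[\Gamma]\subseteq\Gamma$ for every constant front $\Gamma$. Let $w\in\mathcal D[\Gamma]$. If $\min_{y\in\Gamma}\tau(y-w)=2\epsilon>0$, then $A=\{w+\epsilon k\}$ and $B=\Gamma$ contradict (11), by (D2). If $\min_{y\in\Gamma}\tau(w-y)=2\epsilon>0$, the same holds for $A=\Gamma$ and $B=\{w-\epsilon k\}$. So $y\le w\le y'$ for some $y,y'\in\Gamma$, and $w\in\Gamma$.

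Write $\langle s,r\rangle:=se+rk$. By (6), $\tau(\langle s,r\rangle)=r+|s|$ and $\|\langle s,r\rangle\|=|r|+|s|$. Hence, in these coordinates, the graph of a function with Lipschitz constant at most $2/3$ has bounded trade-offs with constant $1/5$.

*Step 2: two motions.* Put $P(s):=-s^2/12$ and $\gamma(s):=\langle s,P(s)\rangle$ for $|s|\le1$. Let $Z$ be as in Proposition 4.2. By totality, (D1) and Step 1, $Z(\gamma)$ contains a point $\gamma(a)$ with $|a|\le1$. Put $\mu:=P'(a)=-a/6$ and $\gamma'(s):=\langle s,\mu s\rangle$. In the same way, $Z(\gamma')$ contains a point $\gamma'(b)$ with $|b|\le1$.

Take $c_0,c_1,c_2$ from Proposition 4.2 for the pair $\gamma,\gamma'$. The sets $R(c_0,c_0)$, $R(c_0,c_1)$ and $R(c_0,c_2)$ lie in the diagonal, the unit circle and the antidiagonal, respectively. They have no common point, so one of them misses $(a,b)$. Thus there are $j$ and $\eta\in(0,1]$ with

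$$|c_0(u)-a|+|c_j(u)-b|\ge3\eta,\qquad\forall u\in T. \tag{13}$$

Put $\epsilon:=\eta^2/12$ and

$$\phi:=\gamma\circ c_0,\qquad\psi:=\gamma'\circ c_j-\gamma'(b)+\gamma(a)-\epsilon k.$$

By Proposition 4.2 and the translation rule,

$$\gamma(a)\in\mathcal D[\phi],\qquad\gamma(a)-\epsilon k\in\mathcal D[\psi]. \tag{14}$$

With $\sigma:=a+c_j-b$, which takes values in $[-3,3]$, we have

$$\psi=\big\langle\sigma,\ P(a)+\mu(\sigma-a)-\epsilon\big\rangle=\Big\langle\sigma,\ P(\sigma)+\frac{(\sigma-a)^2-\eta^2}{12}\Big\rangle. \tag{15}$$

*Step 3: a problem that contains both motions.* For $u\in T$ and $|s|\le3$, define

$$\chi(u):=\min\big\{1,\max\{0,\ |c_0(u)-a|/\eta-1\}\big\},$$

$$H_u(s):=P(s)-\frac{\chi(u)}{12}\max\{0,\ \eta^2-(s-a)^2\}.$$

The function $H_u$ is nonpositive and has Lipschitz constant at most $\frac12+\frac16=\frac23$. Put

$$E(u):=\{\langle s,H_u(s)\rangle\mid|s|\le3\},\qquad G(u):=\{\langle s,r\rangle\mid|s|\le3,\ H_u(s)\le r\le1\}.$$

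Both $d_H(E(u),E(u'))$ and $d_H(G(u),G(u'))$ are at most $\epsilon|\chi(u)-\chi(u')|$. Since $\chi\in\mathcal B_1$ and $E\subseteq G\subseteq E+\mathbb R_+k$, the map $G$ is regular with front $E$. The admissible map $F$ with $\hat F=G$ satisfies $\operatorname{osc}(F)\le\epsilon$.

We have $\phi(u)\in E(u)$. Indeed, either $|c_0(u)-a|\le\eta$ and $\chi(u)=0$, or the maximum in the definition of $H_u$ vanishes at $s=c_0(u)$.

We also have $\psi(u)\in G(u)$. By (15), its second coordinate is at most $|\mu||\sigma(u)-a|\le1/3$. If $|\sigma(u)-a|\ge\eta$, this coordinate is at least $P(\sigma(u))=H_u(\sigma(u))$. If $|\sigma(u)-a|<\eta$, then (13) gives $\chi(u)=1$, and the coordinate equals $H_u(\sigma(u))$.

By (14) and (D1), $\gamma(a)\in\mathcal D\mathcal W$ and $\gamma(a)-\epsilon k\in\mathcal DF$. Hence

$$\operatorname{err}_{\mathcal D}(F)\ge\epsilon\ge\operatorname{osc}(F).$$

The last assertion of the theorem follows from this and Proposition 4.3. □

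## 5 Conclusions

With at least two objectives, the possible emptiness of the adjacent derivative is the price of inclusion (1), and no monotone, consistent, scale invariant derivative avoids it. A total derivative can satisfy (1) on all regular problems only by agreeing, on single-valued maps, with the limit along a fixed ultrafilter of step sizes. Among total derivatives that obey the translation rule and are scale invariant, or local and measurable, none has a smaller worst-case error relative to the oscillation than the contingent-type derivative. These conclusions hold for every order $m$, every number of parameters and every solid pointed closed convex cone in $\mathbb R^q$, $q\ge2$.

The rigidity statement in Theorem 4.1(i) already follows from linear problems on a triangle, whereas the feasible sets in Theorem 4.2 are nonconvex. We have not determined the best constant for convex problems, or whether Theorem 4.2 holds without the translation rule.
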